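# ON THE ESTIMATION OF THE ARTIFICIAL VARIANCE IN THE EXPONENTIALIZED SAEM ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** To apply the Stochastic Approximation EM (SAEM) algorithm outside the curved exponential family, one often turns the parameter into a Gaussian latent variable of fixed variance. A large variance biases the result and a small one stalls the algorithm. In this paper, we ask what happens when the algorithm estimates this covariance like any other parameter. The bias disappears, but the maximum moves to the boundary of the parameter space, where the usual convergence theory does not apply. We prove that, for unimodal and for generic multimodal likelihoods on $\mathbb R^m$, the algorithm converges almost surely, without truncation, towards a local maximum of the initial likelihood. Its rescaled inverse covariance converges towards the observed Fisher information. For strongly log-concave likelihoods, we show that the step size $1/\sqrt{2(m+1)k}$ is a sharp threshold between convergence and premature collapse. Finally, we give an estimator with error of order $k^{-1/3}$, and a worst-case lower bound of the same order for every way of choosing the variances.

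**Mathematics Subject Classification.** 62L20, 62F10.

*Keywords and phrases:* SAEM, exponentialization, covariance adaptation, boundary maximum.

## 1. INTRODUCTION

In a latent variable model, the likelihood of a parameter $\psi\in\mathbb R^m$ is an integral
$$g(\psi)=\int f(z,\psi)\,dz$$
which can rarely be computed. The SAEM algorithm [6] maximizes it by simulating $z$ and averaging a sufficient statistic. This requires the complete likelihood $f$ to belong to the curved exponential family.

When it does not, [10] treats $\psi$ as a further latent variable of law $\mathcal N(\mu,\sigma^2I)$ and estimates $\mu$. Debavelaere and Allassonnière [5] showed that this exponentialization displaces the maximum, and observed that the iterates hardly move when $\sigma$ is small. They proposed to lower $\sigma$ along a preset schedule down to a positive value, so that some bias remains.

There is however no formal reason to fix the variance. With $\psi\sim\mathcal N(\mu,\Sigma)$ and both $\mu$ and $\Sigma$ unknown, the model is still exponential. Its likelihood is an average of $g$, so it is maximal exactly when $\Sigma=0$ and $\mu$ maximizes $g$. Does the SAEM algorithm find this maximum? The theorem of [6] gives no answer, since it assumes that the iterates stay in a compact subset of the open parameter space. The difficulty is real: *every* point $(\mu,0)$ is a fixed point of the algorithm, and $\Sigma$ may vanish before $\mu$ has arrived.

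Several related procedures have been studied. Iterated filtering [9] and the method of [3] send an artificial variance to zero along a prescribed schedule. Gaussian laws with a learned covariance are used in evolution strategies [13]. For those, convergence of the covariance towards a multiple of the inverse Hessian is proved for quadratic objectives in [1, 8], and local convergence of isotropic versions on smooth objectives in [2, 7]. Data cloning [11] reads the Fisher information from a concentrated posterior, but replicates the data to do so. It is also known that a Gaussian law repeatedly fitted to its own samples collapses [17]. These works do not give global convergence of a stochastic recursion with a learned full covariance on a multimodal objective, nor the step size at which convergence breaks down.

In this paper, we obtain both results for the SAEM algorithm. Section 3 proves convergence under the usual step sizes. Its main tool is an asymptotic identity for the inverse covariance, which replaces the compactness assumption. Section 4 determines the critical step size and the speed of convergence.

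## 2. PRESENTATION OF THE ALGORITHM

### 2.1. Exponentialization with a free covariance

We exponentialize all the parameters. Let $\mathcal W$ be the set of $w=(\mu,\Sigma)$ with $\Sigma$ positive semidefinite, and let $q_w=\mathcal N(\mu,\Sigma)$. The likelihood of the exponentialized model and the conditional law of $\psi$ are
$$G(w)=\int g\,dq_w,\qquad \pi_w=\frac{g\,q_w}{G(w)}.$$
The complete model has sufficient statistic $(\psi,\psi\psi^T)$.

### 2.2. SAEM algorithm

Starting from any $\mu_0$ and $\Sigma_0\succ0$, the algorithm iterates:

- *Simulation.* Draw $(z,\psi)$ from its conditional law at $w_k$. Call $X_{k+1}\sim\pi_{w_k}$ the value of $\psi$.
- *Approximation and maximization.* Average the sufficient statistic with step $\gamma_k$ and match the moments:
$$\begin{aligned}\mu_{k+1}&=\mu_k+\gamma_k(X_{k+1}-\mu_k),\\ \Sigma_{k+1}&=(1-\gamma_k)\big(\Sigma_k+\gamma_k(X_{k+1}-\mu_k)(X_{k+1}-\mu_k)^T\big).\end{aligned}$$

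We always take $0<\gamma_k\le1/2$ and set $\Gamma_k=\sum_{j<k}\gamma_j$. We use the following hypotheses:

**(H1)** The function $g$ is positive, smooth with bounded derivatives of every order, and tends to $0$ at infinity.

**(H2)** $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$.

Under (H1), the derivatives of $G$ in $\mu$ are $\nabla^jG=\int\nabla^jg\,dq_w$. Its derivative in $\Sigma$ along $S$ is $\frac12\operatorname{tr}(S\nabla^2G)$. Hence $G$ is smooth up to the boundary of $\mathcal W$, and extends smoothly beyond it by Whitney's theorem. The sets $\{G\ge\epsilon\}\subset\mathcal W$ are compact for $\epsilon>0$, because the $q_w$-mass of any fixed ball tends to $0$ as $w\to\infty$.

### 2.3. Notations

We write $\mathbb E_k$ for the expectation given the first $k$ draws. An index $k$ denotes a value at $w_k$, and a prime denotes a value after one step of size $\gamma$. Set $d=m+1$, $\eta=\gamma/(1-\gamma)$, $\ell=\log g$ and
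$$V=\log\frac{\|g\|_\infty}{G}\ge0,\qquad p=\frac{\nabla G}G,\qquad Q=\frac{\nabla^2G}G,\qquad A=\Sigma^{1/2}.$$
A draw from $\pi_w$ is $X=\mu+AZ$, where $Z$ has density
$$g(\mu+Ay)\phi(y)/G\le e^V\phi(y)\tag{2.1}$$
and $\phi$ is the standard Gaussian density. In particular, the moments of $Z$ are bounded when $V$ is. Integration by parts gives
$$a:=\mathbb EZ=Ap,\qquad\beta:=\mathbb E[ZZ^T]-I=AQA.$$

For $x\in\mathbb R^m$, write $\tilde x=(1,x)$, with coordinates numbered from $0$. Define
$$P=\begin{pmatrix}1&0\\ \mu&A\end{pmatrix},\qquad M=\int\tilde x\tilde x^Tdq_w=PP^T,\qquad U=(1,Z),\qquad B=\mathbb E[UU^T],$$
and $N=M^{-1}$ when $\Sigma\succ0$. Let $R$ be the symmetric matrix such that
$$\tilde x^TR\tilde x=2p^T(x-\mu)+(x-\mu)^TQ(x-\mu).$$
The lower right blocks of $N$ and $R$ are $\Sigma^{-1}$ and $Q$. Moreover,
$$B-I=P^TRP,\qquad\mathcal E:=\|B-I\|_F^2=2|a|^2+\|\beta\|_F^2.\tag{2.2}$$
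One step of the algorithm reads $M'=PJP^T$, where
$$J=I+\gamma(UU^T-I),\qquad J^{-1}=(1+\eta)\Big(I-\frac{\eta\,UU^T}{1+\eta|U|^2}\Big).\tag{2.3}$$

We use two standard facts. A series of martingale differences converges almost surely where its conditional variances are summable. By [16], if nonnegative adapted sequences verify $\mathbb E_kY_{k+1}\le(1+a_k)Y_k+b_k-c_k$ with $\sum(a_k+b_k)<\infty$, then almost surely $Y_k$ converges and $\sum c_k<\infty$.

## 3. CONVERGENCE TOWARDS A MAXIMUM OF THE INITIAL LIKELIHOOD

In this section, we first describe the limit points for an arbitrary likelihood. We then identify the limit for unimodal and for generic likelihoods.

### 3.1. Equations verified by the limit points

We call $w\in\mathcal W$ *stationary* if $\nabla G(w)=0$ and $\Sigma\nabla^2G(w)=0$. The stationary points with $\Sigma=0$ are the critical points of $g$.

**Theorem 3.1.** *Assume (H1)–(H2). Then, almost surely:*

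*(i) $V_k$ converges, $(w_k)$ is bounded and $\sum\gamma_k\mathcal E_k<\infty$.*

*(ii) $N_k=-\sum_{j<k}\gamma_jR_j+o(\Gamma_k)$.*

*(iii) The set $\mathcal K$ of limit points of $(w_k)$ is connected, lies in $\{\mathcal E=0\}$ and contains a stationary point. If it contains only one, say $w^*$, then $N_k/\Gamma_k\to-R(w^*)$.*

**Remark 3.2.** The equation $\mathcal E=0$, which a Lyapunov argument provides, holds at every point $(\mu,0)$. It is (ii) that yields $\nabla G=0$.

*Proof.* **First step: Stability.**

We have $G'/G=\int(q_{w'}/q_w)\,d\pi_w$, and $-2\log q_w(x)=\log\det M+\tilde x^TN\tilde x$ up to a constant. Jensen's inequality gives
$$2(V'-V)\le\log\det J+\operatorname{tr}\big(B(J^{-1}-I)\big).$$
Let $\bar B=\mathbb E[UU^T/(1+\eta|U|^2)]$. We have $\log\det J\le\gamma(|U|^2-d)$ and, by (2.3), $\mathbb EJ^{-1}-I\preceq\eta(I-\bar B)$. Since $0\le\eta-\gamma\le\eta^2$,
$$2\,\mathbb E(V'-V)\le\eta\big[\operatorname{tr}(B(2I-\bar B))-d\big]+d\eta^2.\tag{3.1}$$
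With $D=B-\bar B\succeq0$, the bracket equals $-\|\bar B-I\|_F^2+\operatorname{tr}(D(2I-\bar B))$. For a unit vector $e$,
$$e^TDe\le4\eta V\,e^T\bar Be+\eta\,\mathbb E\big[|U|^4\mathbf 1_{|U|^2>4V}\big].$$
The indicator is at most $e^{|U|^2/4-V}$, so (2.1) bounds the last expectation by a constant depending only on $m$.

Now compute $\operatorname{tr}(D(2I-\bar B))$ in an eigenbasis of $\bar B$. Only the eigenvalues below $2$ contribute positively, so this trace is at most $C\eta(1+V)$. Hence
$$2\,\mathbb E(V'-V)\le-\eta\|\bar B-I\|_F^2+C\eta^2(1+V).$$
By [16], $V_k$ converges and $\sum\gamma_k\|\bar B_k-I\|_F^2<\infty$. Since $\|D_k\|\le C\gamma_ke^{V_k}$, this proves (i).

**Second step: Growth of the inverse covariance.**

From $J\succeq I/2$ and $\|J-I\|\le\gamma|U|^2$, we get $\|J^{-1}-I+\gamma(UU^T-I)\|\le2\gamma^2|U|^4$. Since $N'=P^{-T}J^{-1}P^{-1}$, equation (2.2) gives
$$N_{k+1}=N_k-\gamma_kR_k+\xi_{k+1},\tag{3.2}$$
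where, for a finite random $C$,
$$\|\mathbb E_k\xi_{k+1}\|\le C\gamma_k^2\|N_k\|,\qquad\mathbb E_k\|\xi_{k+1}-\mathbb E_k\xi_{k+1}\|^2\le C\gamma_k^2\|N_k\|^2.$$
Let $\nu_k=\max(\Gamma_{k+1},\|N_0\|,\dots,\|N_k\|)$. The series $\sum\xi_{k+1}/\nu_k$ converges, so Kronecker's lemma gives $\sum_{j\le k}\xi_{j+1}=o(\nu_k)$. As $(R_k)$ is bounded, $\|N_{k+1}\|\le C\Gamma_{k+1}+o(\nu_k)$. This forces $\nu_k=O(\Gamma_k)$, and (ii) follows.

**Third step: Limit points.**

By (2.2),
$$M_{k+1}=M_k+\gamma_k\big(h(M_k)+\varepsilon_{k+1}\big),\qquad h(M)=MRM,\tag{3.3}$$
where the martingale differences $\varepsilon_{k+1}$ have almost surely bounded conditional moments of every order. Thus $\|M_j-M_k\|\le C(\Gamma_j-\Gamma_k)+o(1)$ as $k\to\infty$, uniformly in $j\ge k$. In particular, $\mathcal K$ is connected.

If $\mathcal E(w)>0$ for some $w\in\mathcal K$, each late visit near $w$ is followed by a stay in $\{\mathcal E>\mathcal E(w)/2\}$ during which $\Gamma_k$ grows by a fixed amount. This contradicts (i).

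Finally, $\chi=|p|^2+\operatorname{tr}(Q\Sigma Q)$ vanishes exactly at the stationary points. By (ii), $\Sigma_k\succeq I/(C\Gamma_{k+1})$, so $\mathcal E_k\ge\chi_k/(C\Gamma_{k+1})$. Using (i) and Kronecker's lemma, we find $\Gamma_k^{-1}\sum_{j<k}\gamma_j\chi_j\to0$. Every weak limit of $\Gamma_k^{-1}\sum_{j<k}\gamma_j\delta_{w_j}$ is therefore carried by the stationary points of $\mathcal K$. Together with (ii), this proves (iii). $\square$

### 3.2. Heuristics

Near a maximum where $\nabla^2\ell=-H$, Theorem 3.1 suggests $\Sigma_k\approx(\Gamma_kH)^{-1}$. The mean then makes Newton steps of size $\gamma_k/\Gamma_k$, whose sum diverges only logarithmically. The variance thus vanishes just slowly enough for the mean to arrive.

Two things can go wrong. First, there may be stationary points with $\Sigma\ne0$. In dimension one, they occur at the variances for which a local maximum and a local minimum of the smoothed likelihood merge. The heat equation will show that such points are generically unstable.

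Second, even for a flat likelihood, the noise increases $\log(\Sigma^{-1})_{ii}$ by about $(m+1)\gamma^2$ per step. If $\gamma_k=c/\sqrt k$, the smallest variance is then of order $k^{-(m+1)c^2}$ at most. The corresponding gradient steps are summable when $(m+1)c^2>1/2$. Section 4.1 makes this rigorous.

### 3.3. Identification of the limit

We call $g$ *unimodal* if there is $\psi_M$ such that $\langle\nabla g(x),x-\psi_M\rangle<0$ for all $x\ne\psi_M$.

For multimodal likelihoods, we need a condition of Morse type. At a stationary point, let $E$ be the range of $\Sigma$, and $\mathbb S(E)$ the space of symmetric matrices with range in $E$. Consider the conditions:

**(R1)** The kernel of $\nabla^2G$ is exactly $E$.

**(R2)** The quadratic form
$$(u,S)\mapsto\sum\partial^3_{ijl}G\,u_iS_{jl}+\tfrac14\sum\partial^4_{ijln}G\,S_{ij}S_{ln}$$
is nondegenerate on $E\times\mathbb S(E)$.

We call $g$ *regular* if its stationary points are at most countable, verify (R1)–(R2) and give distinct values to $G$. Almost every likelihood is regular, in the following sense. The proof is given in the appendix.

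**Proposition 3.3.** *Let $g$ verify (H1). For Lebesgue almost every small enough polynomial $\omega$ of degree at most $4$, the function $g(x)(1+e^{-|x|^2}\omega(x))$ is regular.*

**Theorem 3.4.** *Assume (H1)–(H2), and that $g$ is unimodal or regular. Then, almost surely, there is a local maximum $\psi_M$ of $g$ such that*
$$\mu_k\to\psi_M,\qquad\Sigma_k\to0,\qquad(\Gamma_k\Sigma_k)^{-1}\to H:=-\nabla^2\log g(\psi_M).$$
*This maximum is the global one in the unimodal case, and is nondegenerate in the regular case.*

**Remark 3.5.** No truncation or boundedness assumption is used. When $H$ is invertible, $\Gamma_k\Sigma_k$ also provides the usual standard errors, although the recursion uses no derivative of the model.

*Proof.* **First step: The unimodal case.**

At a stationary point, integration by parts gives
$$\int\langle\nabla g(x),x-\psi_M\rangle\,dq_w=\langle\nabla G,\mu-\psi_M\rangle+\operatorname{tr}(\Sigma\nabla^2G)=0.$$
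Hence $(\psi_M,0)$ is the only stationary point, and it belongs to $\mathcal K$. It is also the only maximizer of $G$, which is constant on $\mathcal K$. So $\mathcal K=\{(\psi_M,0)\}$, and Theorem 3.1(iii) gives the last limit.

**Second step: Convergence in the regular case.**

Since $G$ is constant on $\mathcal K$, this set contains exactly one stationary point $w^*=(\mu^*,\Sigma^*)$. Let $E$ be the range of $\Sigma^*$. We have $N_k/\Gamma_k\to-R(w^*)$, and in particular $Q(w^*)\preceq0$. Dividing $\operatorname{tr}(M_kN_k)=d$ by $\Gamma_k$, we obtain for all $w\in\mathcal K$:
$$\int(x-\mu^*)^TQ(w^*)(x-\mu^*)\,dq_w=0.$$
By (R1), $q_w$ is carried by $\mu^*+E$. In other words, $\mathcal K\subset F:=(\mu^*+E)\times\mathbb S(E)$.

At the points of $F$ near $w^*$, the range of $\Sigma$ is $E$. There, $\mathcal E=0$ means that $w$ is a critical point of $G|_F$. The Hessian of $G|_F$ at $w^*$ is the form in (R2), so $w^*$ is isolated in $\mathcal K$. By connectedness, $w_k\to w^*$.

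If $E=\{0\}$, then $\nabla g(\mu^*)=0$ and $Q(w^*)=\nabla^2\ell(\mu^*)$. This matrix is negative definite by (R1), which gives the conclusion.

**Third step: Exclusion of $E\neq\{0\}$.**

By countability, it suffices to exclude one such $w^*$. We apply the following case of [15, Thm. 2.2.4] to (3.3). Suppose that $h$ is $C^2$ near a zero $M^*$, and that $Dh(M^*)$ has eigenvalues of positive real part. Let $\varepsilon^+$ be the spectral projection of $\varepsilon$ associated with them. If, on the event $\{M_k\to M^*\}$,
$$\liminf\mathbb E_k\|\varepsilon^+_{k+1}\|^2>0\quad\text{and}\quad\limsup\mathbb E_k\|\varepsilon_{k+1}\|^4<\infty,$$
then this event has probability zero. (The remaining condition in [15], $\sum_{j>k}\gamma_j^2\|\varepsilon_{j+1}\|^2=o((\sum_{j>k}\gamma_j^2)^{1/2})$, follows from $\sum\gamma_j^2\|\varepsilon_{j+1}\|^4<\infty$ by the Cauchy–Schwarz inequality.)

The nondegenerate Gaussian laws on $\mu^*+E$ form an exponential family with mean parameter $M$. In this coordinate, $F$ is an affine space, whose direction we denote by $\vec F$. On $F$, Fisher's identity reads
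$$h=\operatorname{Cov}_{q_w}(\tilde X\tilde X^T)\,\nabla_M\log G|_F.$$
Thus $Dh(M^*)$ preserves $\vec F$, and acts there as a positive definite operator times the Hessian of $\log G|_F$. The form in (R2) is nondegenerate and vanishes on the vectors $(u,0)$, so it takes a positive value. Hence $Dh(M^*)$ has a positive eigenvalue with an eigenvector in $\vec F$.

On $\{M_k\to M^*\}$, the conditional covariance of $\varepsilon_{k+1}$ tends to $\operatorname{Cov}_{\pi_{w^*}}(\tilde X\tilde X^T)$. Since $g>0$, the range of this covariance is $\vec F$, which contains the eigenvector. The condition on $\varepsilon^+$ follows, and the proof is complete. $\square$

## 4. CHOICE OF THE STEP SIZE

The step size is the only schedule left to choose. We first determine how large it can be, and then which choice is the fastest.

### 4.1. The critical step size

We replace (H2) by a hypothesis on the likelihood:

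**(H3)** There are $0<\alpha\le L$ such that $\alpha I\preceq-\nabla^2\ell\preceq LI$.

**Theorem 4.1.** *Assume (H1), (H3) and $\gamma_k\sim c/\sqrt k$ with $c>0$. Let $\psi_M$ be the maximizer of $g$. Then $\Sigma_k\to0$ almost surely and, for every initialization:*

*(i) if $c<1/\sqrt{2(m+1)}$, then $\mu_k\to\psi_M$ almost surely;*

*(ii) if $c>1/\sqrt{2(m+1)}$, then $\liminf|\mu_k-\psi_M|>0$ with positive probability.*

**Remark 4.2.** The threshold does not depend on the likelihood. In both cases $\sum\gamma_k^2=\infty$, so the stability has to be proved again.

*Proof.* **First step: A finer Lyapunov inequality.**

We show that there are $\kappa,C>0$ such that, for $\gamma$ small enough and uniformly in $w$,
$$\mathbb E(V'-V)\le-\kappa\gamma\min(\mathcal E,1)+C\gamma^3.\tag{4.1}$$
The negative log-density of $Z$ has Hessian at least $I+\alpha\Sigma$. By the Brascamp–Lieb inequality [4],
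$$\operatorname{Var}\varphi(Z)\le\mathbb E\big[\nabla\varphi^T(I+\alpha\Sigma)^{-1}\nabla\varphi\big].$$
Hence $\operatorname{Cov}Z\preceq(I+\alpha\Sigma)^{-1}$. Taking for $\varphi$ the powers of $|Z-a|$, we also see that the centered moments of $Z$ are bounded uniformly in $w$. As $I-\operatorname{Cov}Z=aa^T-\beta$, we get $\alpha\|\Sigma\|/(1+\alpha\|\Sigma\|)\le\mathcal E+\sqrt{\mathcal E}$, so that
$$\alpha\|\Sigma\|\le2\sqrt{\mathcal E}\quad\text{when }\mathcal E\le1/16.\tag{4.2}$$

Suppose first that $|a|^2\ge48m$. By Chebyshev's inequality, $|U-\tilde a|\le|\tilde a|/2$ with probability at least $1/2$. Since $B\succeq\tilde a\tilde a^T$, we find for $\eta\le1/144$:
$$\operatorname{tr}(B\bar B)\ge\tilde a^T\bar B\tilde a\ge\frac{|\tilde a|^4}{8(1+3\eta|\tilde a|^2)}\ge3|\tilde a|^2.$$
As $\operatorname{tr}B\le|\tilde a|^2+m$, the right-hand side of (3.1) is at most $-\eta$.

If $|a|^2<48m$, the moments of $Z$ are bounded. Then $\|B-\bar B\|\le C\gamma$, and the right-hand side of (3.1) is at most $-\eta\mathcal E+C\gamma^2$. This is enough when $\mathcal E\ge1/16$.

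Suppose finally that $\mathcal E<1/16$. Define $K$ by $I+K=((1-\gamma)(I+\gamma ZZ^T))^{1/2}$, so that $K=\frac\gamma2(ZZ^T-I)+O(\gamma^2|U|^4)$. If $Y$ is an independent copy of $Z$,
$$\frac{G'}G=\mathbb E_Y\left[\frac{g(\mu+AY+A(\gamma Z+KY))}{g(\mu+AY)}\right].$$
We have $\mathbb E[A\nabla\ell(\mu+AY)]=a$ and $\mathbb E[A\nabla\ell(\mu+AY)Y^T]=\beta$. Jensen's inequality and (H3) then give
$$V'-V\le-\gamma\langle a,Z\rangle-\operatorname{tr}(\beta K)+\tfrac L2\|\Sigma\|\,\mathbb E_Y|\gamma Z+KY|^2.$$
By (4.2), $\mathbb E(V'-V)\le-\frac\gamma2\mathcal E+C\gamma^2\sqrt{\mathcal E}\le-\frac\gamma4\mathcal E+C^2\gamma^3$. This proves (4.1).

As $\sum\gamma_k^3<\infty$, the sequence $V_k$ converges, $(w_k)$ is bounded and $\sum\gamma_k\mathcal E_k<\infty$. By (4.2), $\|\Sigma\|^2\le C\min(\mathcal E,1)$ on each set $\{V\le\bar V\}$, so $\sum\gamma_k\|\Sigma_k\|^2<\infty$. Since $\|\Sigma'\|\le(1+\gamma|Z|^2)\|\Sigma\|$, [16] shows that $\|\Sigma_k\|^2$ converges, necessarily towards $0$.

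In particular, if $\psi_M$ is a limit point of $(\mu_k)$, then $V_k\to0$ and $\mu_k\to\psi_M$.

**Second step: Evolution of the Gram determinants.**

As for the Lyapunov exponents of random matrix products [12], we follow lengths and areas. Let $\Xi$ be a fixed $d\times j$ matrix of rank $j$. Set $\Delta=\det(\Xi^TN\Xi)$, and let $\Pi$ be the orthogonal projector on the range of $P^{-1}\Xi$. By (2.3),
$$\frac{\Delta'}\Delta=(1+\eta)^j\,\frac{1+\eta|(I-\Pi)U|^2}{1+\eta|U|^2}.\tag{4.3}$$
The logarithm of this ratio is $O(\gamma|U|^2)$, and equals
$$\eta(j-|\Pi U|^2)+\tfrac{\eta^2}2\big(|U|^4-|(I-\Pi)U|^4-j\big)+O(\gamma^3|U|^6).$$
The expectation of the first term is given by (2.2). For the second, $g$ is Lipschitz, so on $\{V\le\bar V\}$ the moments of $Z$ differ from the standard Gaussian ones by $O(\|\Sigma\|^{1/2})$. For a standard Gaussian $Z$ and any orthogonal projector $\Pi$ of rank $j$, we have $\mathbb E|\Pi U|^4=j^2+2j-2\Pi_{00}^2$. Therefore, uniformly on $\{V\le\bar V\}$,
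$$\begin{aligned}\mathbb E\log\frac{\Delta'}\Delta={}&-\eta\operatorname{tr}\big((\Xi^TN\Xi)^{-1}\Xi^TR\,\Xi\big)\\&+\eta^2\Big(jd-\frac{j(j-1)}2-\Pi_{00}(2-\Pi_{00})\Big)+O\big(\gamma^2\|\Sigma\|^{1/2}+\gamma^3\big).\end{aligned}\tag{4.4}$$
Along the algorithm, the remainders are summable, because $\gamma^2\|\Sigma\|^{1/2}\le\gamma\|\Sigma\|^2+\gamma^{7/3}$. The martingale part of $\log\Delta_k$ has increments of conditional variance $O(1/k)$, so it is $o(\log k)$ almost surely.

Let $v_0=(1,\psi_M)$ and $v_i=(0,e_i)$, where $(e_i)$ is the canonical basis of $\mathbb R^m$. Set $\lambda^i=v_i^TNv_i$, that is,
$$\lambda^0=1+(\mu-\psi_M)^T\Sigma^{-1}(\mu-\psi_M),\qquad\lambda^i=(\Sigma^{-1})_{ii}\quad(i\ge1).$$
For $\Xi=v_0$ we have $\Pi_{00}=1/\lambda^0$, and for $\Xi=v_i$ with $i\ge1$ we have $\Pi_{00}=0$. We write $\rho=dc^2$.

**Third step: Convergence when $\rho<1/2$.**

For $i\ge1$, let $t_k^i=\log(\lambda_k^i/\sqrt k)$. On $\{V_k\le\bar V\}$, equation (4.4) gives
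$$k\,\mathbb E_k(t^i_{k+1}-t^i_k)\le\rho-\tfrac12+Ce^{-t_k^i}+C\|\Sigma_k\|^{1/2}+o(1).$$
Choose $t_*,\epsilon,\delta>0$ so that this is at most $-\delta$ for large $k$, whenever $t_k^i\ge t_*$ and $\|\Sigma_k\|\le\epsilon$. For large $n$, let $T$ be the first $k\ge n$ with $V_k>\bar V$ or $\|\Sigma_k\|>\epsilon$. With $y_k^i=(t_k^i-t_*)_+$, we have for $n\le k<T$:
$$\mathbb E_k(y^i_{k+1})^2\le(y_k^i)^2-\frac{2\delta}ky_k^i+\frac Ck.$$
Let $y_k=\sum_iy_k^i$. The variable $y_n$ is bounded, since $\Sigma_n\succeq2^{-n}\Sigma_0$. Hence, as $n'\to\infty$,
$$\mathbb E\sum_{n\le k<\min(T,n')}\frac{y_k}k=O(\log n').$$
By Fatou's lemma, almost surely on $\{T=\infty\}$, the averages of $y_k$ with weights $1/k$ are bounded along a subsequence. Jensen's inequality then gives $\sum e^{-y_k}/k=\infty$.

As $\operatorname{tr}\Sigma_k^{-1}\le me^{t_*+y_k}\sqrt k$, we deduce that $\sum\gamma_k/\operatorname{tr}\Sigma_k^{-1}=\infty$. But $\mathcal E_k\ge|p_k|^2/\operatorname{tr}\Sigma_k^{-1}$, so $\liminf|p_k|=0$ and $\psi_M$ is a limit point of $(\mu_k)$. The union of the events $\{T=\infty\}$ over the integers $\bar V$ and $n$ has probability one. This proves (i).

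**Fourth step: Growth of the lengths when $\rho>1/2$.**

By the end of the first step, it suffices to derive a contradiction from the assumption that $\mu_k\to\psi_M$ almost surely. Fix $\rho'=\rho-2\epsilon>1/2$ with $\epsilon>0$. We claim that, with positive probability,
$$\lambda_k^i\ge k^{\rho'}\quad\text{for all large }k\text{ and all }0\le i\le m.\tag{4.5}$$
For $i\ge1$, this holds almost surely. Indeed $Q_k\to\nabla^2\ell(\psi_M)\prec0$, so the first term of (4.4) is eventually positive.

For $i=0$, consider draws such that $\mu_1\neq\psi_M$ and $X_2=\dots=X_n=\mu_1$. They give $\mu_n=\mu_1$ and $\Sigma_n=\Sigma_1\prod_{1\le j<n}(1-\gamma_j)$. By continuity and positivity of the densities, there is a constant $C_0$ such that, for each $n$, the event
$$\{V_n\le C_0,\ \log\lambda_n^0\ge\Gamma_n-C_0\}$$
has positive probability. We condition on it, with $n$ large.

By (4.1), the process
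$$V_k+\kappa\sum_{n\le j<k}\gamma_j\min(\mathcal E_j,1)+C\sum_{j\ge k}\gamma_j^3,\qquad k\ge n,$$
is a nonnegative supermartingale. With probability at least $3/4$, it stays below a constant $\bar V$ independent of $n$. In that case, the remainders of (4.4) after time $n$ have an absolute sum bounded independently of $n$.

Consider next the martingale part of $\log\lambda_k^0$, started at time $n$ and stopped when $V_k>\bar V$. By the Hájek–Rényi inequality, the probability that its absolute value ever exceeds $\epsilon\log k$ is at most $C\sum_{k\ge n}1/(k\log^2k)\le1/4$.

With probability at least $1/2$, both bounds hold, and we argue by induction on $k\ge n$. If $\lambda_j^0\ge j^{\rho'}$ for $n\le j<k$, the terms of (4.4) containing $R$ or $\Pi_{00}$ are $O(j^{-1/2-\rho'})$, which is summable. Hence, with $C$ independent of $n$,
$$\log\lambda_k^0\ge\Gamma_n-C+(\rho-\epsilon)\log(k/n)-\epsilon\log k\ge\rho'\log k,$$
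because $\Gamma_n\sim2c\sqrt n$. This proves the claim.

**Fifth step: Collapse of the angles.**

We work on the event (4.5). Fix $i\ge1$, take $\Xi=(v_0,v_i)$ and let $s=\Delta/(\lambda^0\lambda^i)$. This is the squared sine of the angle between $P^{-1}v_0$ and $P^{-1}v_i$. The trace of $(\Xi^TN\Xi)^{-1}$ is $(1/\lambda^0+1/\lambda^i)/s$. Applying (4.4) to $\Delta$, $\lambda^0$ and $\lambda^i$, we find
$$\mathbb E_k\log\frac{s_{k+1}}{s_k}\le\frac{Ck^{-1/2-\rho'}}{s_k}-\frac{c^2+o(1)}k.$$
Take $0<\delta<\min(c^2,\rho'-1/2)$. For large $k$, the process $\log(k^\delta s_k)$ has a negative drift whenever it is nonnegative. Its drift is always $O(\gamma_k)$ and its martingale part is $o(\log k)$. Summing from the last time it was negative, or from a fixed large time if that is later, gives $\log(k^\delta s_k)\le o(\log k)$. Thus $s_k=O(k^{-\delta/2})$.

The projectors associated with $v_0$ and $v_i$ are at distance $\sqrt s$ in operator norm. By (4.3), the increments of $\log(\lambda^i/\lambda^0)$ are bounded by $\eta|U|^2\sqrt s$, so their conditional variances are summable. Their conditional means are summable too, since the terms $d\eta^2$ of (4.4) cancel. Hence $\log(\lambda_k^i/\lambda_k^0)$ converges for each $i$, and
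$$\operatorname{tr}\Sigma_k^{-1}\le C\lambda_k^0\le C\big(1+|\mu_k-\psi_M|^2\operatorname{tr}\Sigma_k^{-1}\big).$$
As $\operatorname{tr}\Sigma_k^{-1}\to\infty$, this contradicts $\mu_k\to\psi_M$. $\square$

### 4.2. Speed of convergence and proposition of an estimator

**Theorem 4.3.** *Take the hypotheses of Theorem 3.4, with $H$ invertible and $\gamma_k\sim ck^{-\tau}$, where $c>0$ and $1/2<\tau<1$. Let $b=\frac12H^{-1}\nabla^3\ell(\psi_M)[H^{-1}]$, where the bracket contracts two indices. Then:*

*(i) For all $\epsilon>0$, $|\mu_k-\psi_M|=O(k^{-\min(\tau/2,\,1-\tau)+\epsilon})$ almost surely.*

*(ii) If $\tau\ge2/3$, then $\Gamma_k(\mu_k-\psi_M)/\log\Gamma_k\to b$ almost surely.*

*(iii) If $\tau=2/3$, then $k^{1/3}(\hat\psi_k-\psi_M)$ is bounded in probability, where*
$$\hat\psi_k=\frac{\Gamma_{2k}\mu_{2k}-\Gamma_k\mu_k}{\Gamma_{2k}-\Gamma_k}.$$

**Remark 4.4.** The vector $b$ measures the asymmetry of $g$ around its maximum, which [5] identified as the cause of the bias. Here this asymmetry only produces a transient error.

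*Proof.* Let $u_k=\Gamma_k(\mu_k-\psi_M)$ and
$$W_k=\sum_{j<k}\gamma_j\Gamma_{j+1}(X_{j+1}-\mathbb E_jX_{j+1}).$$
Since $\Sigma_k=O(1/\Gamma_k)$, the increments of $W$ have conditional variance $O(k^{1-3\tau})$. With $r=(1-3\tau/2)_+$, Kronecker's lemma gives $W_k=o(k^{r+\epsilon})$, and $W_k=o(\log k)$ if $\tau\ge2/3$.

We have $\mathbb E_kX_{k+1}=\mu_k+\Sigma_kp_k$ and, by Taylor's formula,
$$p=-H(\mu-\psi_M)+\tfrac12\nabla^3\ell(\psi_M)[\Sigma]+O\big(|\mu-\psi_M|^2+\|\Sigma\|^2\big).$$
Setting $\delta_k=\|\Gamma_k\Sigma_k-H^{-1}\|+|\mu_k-\psi_M|+1/\Gamma_k$, we deduce
$$u_{k+1}-u_k=\frac{\gamma_k}{\Gamma_k}\Big(b+O\big(\delta_k(1+|u_k|)\big)\Big)+W_{k+1}-W_k.\tag{4.6}$$
Since $\delta_k\to0$ and $\gamma_k/\Gamma_k=O(1/k)$,
$$|u_{k+1}-W_{k+1}|\le(1+o(1/k))\,|u_k-W_k|+O(k^{r+\epsilon-1}).$$
Gronwall's lemma gives $u_k=O(k^{r+\epsilon})$, which is (i).

For $\delta>0$ small enough, (i) implies $Q_k=-H+O(k^{-\delta})$. Moreover, the series $\sum\xi_{k+1}/k^{1-\tau-\delta}$ built from (3.2) converges. Summing (3.2) gives $\Sigma_k^{-1}=\Gamma_k(H+O(k^{-\delta}))$, so $\delta_k=O(k^{-\delta})$.

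If $\tau\ge2/3$, then $r=0$ and the error terms in (4.6) are summable. Thus $u_k-b\log\Gamma_k-W_k$ converges, which proves (ii).

If $\tau=2/3$, the conditional variances of the increments of $W$ between $k$ and $2k$ have an almost surely bounded sum. By stopping and Chebyshev's inequality, $W_{2k}-W_k$ is bounded in probability, and so is $u_{2k}-u_k$. Since $\hat\psi_k-\psi_M=(u_{2k}-u_k)/(\Gamma_{2k}-\Gamma_k)$, (iii) follows. $\square$

Theorem 4.3 concerns a fixed likelihood. The next result shows that, under a bound on the third derivatives, no choice of variances guarantees a better exponent than $1/3$. It adapts the two-point argument used in derivative-free optimization [14].

**Proposition 4.5.** *Consider a procedure which chooses $w_1,\dots,w_n$ adaptively, observes only one draw from each $\pi_{w_j}$, and returns $\hat\psi$. There is a likelihood verifying (H1), (H3) with $\alpha=1/2$ and $L=3/2$, and $\|\nabla^3\ell\|_\infty\le1$, for which*
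$$\mathbb P\big(|\hat\psi-\psi_M|\ge n^{-1/3}/8\big)\ge7/16.$$

*Proof.* Take $\epsilon=n^{-1/6}/2$ and $\ell_\pm(x)=-|x|^2/2\pm\epsilon^3\sin(x_1/\epsilon)$. The maximizers are $\pm te_1$, with $t=\epsilon^2\cos(t/\epsilon)>n^{-1/3}/8$.

The function $\ell_+-\ell_-$ takes its values in an interval of length $4\epsilon^3$. By Hoeffding's lemma, the Kullback–Leibler divergence between the two laws $\pi_w$ is at most $2\epsilon^6$, whatever $w$. The divergence between the laws of the two complete experiments is thus at most $1/32$, and their total variation distance is at most $1/8$. The two probabilities of error therefore add up to at least $7/8$. $\square$

## 5. CONCLUSION

We have shown that the variance of the exponentialized model does not have to be scheduled. When the SAEM algorithm estimates it, it decreases as $1/\Gamma_k$, the bias disappears and the observed Fisher information is obtained as a by-product. Steps of order $k^{-2/3}$ give the best of our rates. Steps $c/\sqrt k$ with $c>1/\sqrt{2(m+1)}$ can make the covariance collapse too early, even for a Gaussian likelihood.

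Our proofs assume exact simulation, and do not cover the SAEM-MCMC algorithm or models in which only some parameters are exponentialized. We have not treated the critical value of $c$, nor determined whether the failure above it is almost sure.

## APPENDIX A. PROOF OF PROPOSITION 3.3

Let $g_0=ge^{-|x|^2}$. Let $\mathcal P$ be an open ball of polynomials of degree at most $4$, centered at $0$ and small enough for $g+g_0\omega$ to verify (H1) for all $\omega\in\mathcal P$. We write $G_\omega$ for the corresponding function $G$.

### A.1. First step: The derivatives can be moved freely

Fix $w\in\mathcal W$. We claim that the linear forms $\omega\mapsto\int\partial^{\mathbf i}(g_0\omega)\,dq_w$, $|\mathbf i|\le4$, are independent.

Choose affine coordinates $x=(y,t)$ in which $q_w$ is the standard Gaussian law on $\{t=0\}$. After integration by parts in $y$, a nontrivial relation becomes
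$$\sum_{\mathbf j}\int h_{\mathbf j}(y)\,\partial_t^{\mathbf j}(g_0\omega)(y,0)\,\phi(y)\,dy=0\quad\text{for all }\omega.$$
Here $h_{\mathbf j}$ is a polynomial of degree at most $4-|\mathbf j|$. These polynomials are not all zero, by independence of the Hermite polynomials. Take $\mathbf j$ of maximal length with $h_{\mathbf j}\ne0$, and $\omega=h_{\mathbf j}(y)t^{\mathbf j}$. The sum is then $\mathbf j!\int h_{\mathbf j}^2\,g_0(y,0)\,\phi\,dy>0$, a contradiction.

### A.2. Second step: Conditions (R1) and (R2)

The points of $\mathcal W$ with $\operatorname{rank}\Sigma=r$ form a manifold $\mathcal W_r$ of dimension $n_r=m+mr-r(r-1)/2$. At such a point, stationarity consists of $n_r$ affine equations on $\omega$, which are independent by the first step. Hence
$$\mathcal Z_r=\{(w,\omega)\in\mathcal W_r\times\mathcal P:\ w\text{ is stationary for }G_\omega\}$$
is an open subset of an affine bundle over $\mathcal W_r$, and has the same dimension as $\mathcal P$.

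In each fiber, (R1) fails when the determinant of $\nabla^2G_\omega$ on $E^\perp$ vanishes, and (R2) fails when the discriminant of its quadratic form vanishes. By the first step, both are nonzero polynomials on the fiber. For (R2), take an orthonormal basis $(e_i)$ of $E$, the third derivative $\sum e_i^{\otimes3}$, and the Gaussian fourth moments as fourth derivative. The resulting form
$$\sum u_iS_{ii}+\tfrac14\big((\operatorname{tr}S)^2+2\operatorname{tr}S^2\big)$$
is nondegenerate.

By Fubini's theorem, the points where (R1) or (R2) fails form a null subset of $\mathcal Z_r$. As the dimensions are equal, its projection on $\mathcal P$ is null.

### A.3. Third step: Countability and distinct values

By Sard's theorem, almost every $\omega$ is a regular value of all the projections $\mathcal Z_r\to\mathcal P$. The regular points of these projections are covered by the graphs of countably many smooth local maps $\omega\mapsto w^i(\omega)$. This gives the countability.

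A stationary point of rank $r$ is a critical point of $G_\omega$ on $\mathcal W_r$. The differential of $\omega\mapsto G_\omega(w^i(\omega))-G_\omega(w^j(\omega))$ is therefore
$$\dot\omega\mapsto\int g_0\,\dot\omega\,d(q_{w^i}-q_{w^j}).$$
Suppose that it vanishes. Testing on squares of affine functions shows that the two laws have the same affine support. On this support, the logarithm of the ratio of their densities is a quadratic polynomial. Testing on it gives
$$\int g_0\,(q_{w^i}-q_{w^j})\log(q_{w^i}/q_{w^j})=0,$$
hence $w^i=w^j$. The set where $w^i\neq w^j$ and the two values of $G_\omega$ coincide is thus a hypersurface, possibly empty, and has measure zero. A countable union concludes the proof. $\square$
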